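# A Sharp Outage Threshold for Simulated Annealing in Wireless Networks with Bursty Message Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed resource allocation by simulated annealing (SA) relies on control messages, and the rapid SA (RSA) algorithm of Kwak and Shroff keeps running when some of them are lost. RSA is known to be optimal in time average when drops are independent over time and cooling is slow enough. Wireless losses, however, come in bursts, and we determine how long these bursts may be. Let $d^*$ be Hajek's critical depth of the objective and $\delta$ its smallest nonzero change under one update. We allow correlated, nonstationary and partly adversarial drops, with outage lengths whose conditional tails are $O(\ell^{-\alpha})$. If $\alpha>\max\{1,d^*/\delta\}$, then RSA converges in probability to the optimal set for exactly those cooling schedules that work under perfect communication. The threshold is sharp. At the threshold, there is a two-link network on which every schedule fails. Below it, RSA can converge to an arbitrarily poor allocation, even if the overall drop rate is arbitrarily small.

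## I. Introduction

Many scheduling and power control tasks in wireless networks reduce to maximizing a weighted sum of link rates. SA suits this problem because it changes one link at a time, and the effect of a change can be computed from reports sent by nearby links. These reports travel over the wireless medium and may be lost.

Kwak and Shroff [1] proposed the RSA algorithm, which replaces each missing report by a known lower bound. Their main theorem says that the expected proportion of time spent at optimal configurations tends to one. It assumes i.i.d. drops and the schedule $\beta(t)=\log(t)/d$, with $d$ at least twice the sum of all uphill steps in the state space.

Shadowing or blockage can silence a control channel for a long time, which the independence assumption rules out. During such an outage RSA may make certain moves while being unable to undo them. The purpose of this paper is to find out when this effect destroys optimality.

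Our contributions are the following.

1. We extend the optimality theorem of [1], with the algorithm unchanged, to dependent drops with heavy-tailed outages of index $\alpha>\max\{1,d^*/\delta\}$. We obtain convergence in probability under a necessary and sufficient condition on the schedule.
2. For logarithmic cooling with $d>d^*$, we prove a polynomial error bound and almost sure convergence of the time proportion.
3. We show that the condition on $\alpha$ cannot be weakened, even to equality, by an example in the SINR model of [1].

Section II reviews earlier work, and Sections III and IV give the model. Section V states the results, Section VI discusses their scope, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

SA-type dynamics underlie throughput-optimal CSMA algorithms [7], [8]. With perfect information, Hajek [2] found the exact condition on the cooling schedule for convergence in probability. Connors and Kumar [4], [5] studied annealing through a balance of recurrence orders across cuts, and the proof in [1] rests on their method.

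Tsitsiklis [3] characterized the convergent schedules for chains whose one-step transition probabilities are known up to constant factors; see also [6]. RSA falls within that theory when every slot delivers all reports with conditional probability bounded away from zero. In particular, we do not claim the sharp cooling condition for i.i.d. drops as new. Our channels admit no such one-step bound. Grouping slots does not restore the hypothesis, because heavy-tailed outages change the orders of magnitude of the grouped transitions.

Other forms of imperfect information have also been studied. Gelfand and Mitter [9] treat noisy evaluations of the objective. For log-linear learning, Muralidharan, Yan and Mostofi [10] consider links drawn afresh in each iteration, and obtain optimality when the failure probability vanishes fast enough with the temperature. Brown, Borowski and Marden [11] show that one permanent failure can stabilize very poor states, and Istrate, Marathe and Ravi [12] study adversarial update orders. We know of no earlier threshold for annealing in terms of outage duration.

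Our proof takes the idea of balancing weighted flows across cuts from [4], [5]. Sorting states to select the cuts is a device familiar from consensus analysis [13]. We also use a last-exit decomposition and a truncation in the style of Fuk and Nagaev [14].

## III. Preliminaries

### A. System model and objective

**Network model.** As in [1], there are $n$ links, and link $i$ uses a power $x_i\in\{0,\dots,m\}$. Configurations form the set $\mathcal X=\{0,\dots,m\}^n$. Link $i$ has a local objective $f_i:\mathcal X\to\mathbb R$ and a neighbor set $N_i$. Changing $x_i$ affects $f_j$ only for $j\in N_i\cup\{i\}$. In the SINR model,
$$f_i(x)=w_i\,c_i\Big(\frac{g_{ii}x_i}{\sum_{j\ne i}g_{ji}x_j+n_0}\Big),$$
with weights $w_i$, gains $g_{ji}$, noise $n_0$ and nondecreasing rate functions $0\le c_i\le c_i^{\max}$. Our positive results hold for arbitrary $f_i$.

**Main objective.** We want to maximize $f=\sum_i f_i$, which we assume is not constant. Let $\mathcal X^*$ be the set of maximizers and put $U(x)=\max f-f(x)$.

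### B. Simulated annealing

Write $x\sim y$ if $x$ and $y$ differ in exactly one coordinate. Paths refer to this adjacency, and a step is *uphill* if it increases $U$. Let $H(x)$ be the least $h$ such that some path from $x$ to $\mathcal X^*$ stays in $\{U\le h\}$. Define
$$d^*=\max_x\{H(x)-U(x)\},\qquad u^*=\min_{x\notin\mathcal X^*}U(x),$$
$$\delta=\min\{U(y)-U(x):x\sim y,\ U(y)>U(x)\},\qquad \kappa=\max\{1,d^*/\delta\}.$$

A *cooling schedule* is a deterministic nondecreasing sequence $0\le\beta(t)<\infty$ tending to infinity. We write $\epsilon(t)=e^{-\beta(t)}$. By Hajek's theorem [2], SA with perfect information converges in probability to $\mathcal X^*$ if and only if
$$\sum_{t\ge1}e^{-\beta(t)d^*}=\infty.\tag{1}$$

**Definition 1** ([1]). An algorithm with state $X(t)$ is *annealing optimal* if, for $\beta(t)=\log(t)/d$ and all sufficiently large $d$,
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{X(t)\in\mathcal X^*\}=1.\tag{2}$$

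## IV. The Algorithm and the Challenge

### A. Implementation structure

Let $x=X(t-1)$. In slot $t$, a uniformly chosen link $i$ tries a uniformly chosen new power. Each $y\sim x$ is thus proposed with probability $\theta=1/(nm)$. Every $j\in N_i$ reports $\Delta_j=f_j(y)-f_j(x)$, and the reports from a subset $S(t)\subseteq N_i$ arrive.

Link $i$ knows bounds $b^{ij}_{x_i,y_i}\le\Delta_j$, valid for all values of the other coordinates and possibly equal to $-\infty$. For the SINR model, [1] takes $-w_jc_j^{\max}$ for a power increase and $0$ for a decrease. RSA computes
$$\Delta_{[S(t)]}=\Delta_i+\sum_{j\in S(t)}\Delta_j+\sum_{j\in N_i\setminus S(t)}b^{ij}_{x_i,y_i}.$$
It accepts $y$ if $R(t)\le e^{\beta(t)\Delta_{[S(t)]}}$, where $R(t)$ is uniform on $[0,1]$, and it rejects if the estimate is $-\infty$. All draws of the algorithm are independent. The lazy algorithm LSA of [1] instead rejects whenever $S(t)\ne N_i$.

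Our positive results use only the following property of the acceptance rule.

**(P)** A proposal $y$ is accepted only if $R(t)\le\epsilon(t)^{[U(y)-U(x)]^+}$. When $S(t)=N_i$, this condition is also sufficient.

### B. The challenge with bursty drops

We describe the channel by a filtration $(\mathcal G_t)$ that is independent of the algorithm's draws. In slot $t$, a $\mathcal G_t$-measurable set of links is *clear*. If the chosen link $i$ is clear, then $S(t)=N_i$. Otherwise $S(t)$ may be any subset determined by $\mathcal G_t$, the past of the algorithm and the current proposal. An adversary may therefore deliver the reports for some moves and suppress them for others.

**Definition 2.** The channel has *tail index* $\alpha$ if there are a constant $A_0$ and $(\mathcal G_t)$-stopping times $0=\tau_0<\tau_1<\cdots$ such that every link is clear at least once in each *round* $(\tau_k,\tau_{k+1}]$, and
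$$\mathbb P\{\tau_{k+1}-\tau_k\ge\ell\mid\mathcal G_{\tau_k}\}\le A_0\ell^{-\alpha}\qquad(k\ge0,\ \ell\ge1).$$

A channel with tail index $\alpha$ also has every smaller index. The links need never be clear simultaneously.

The i.i.d. model of [1], in which each link receives all reports with positive probability, has every tail index. So does any irreducible finite-state Markov channel in which each link is clear in some state, including Gilbert–Elliott and periodic channels.

A basic example with long outages is the *blackout channel with gap $\xi$*. Here the differences $\tau_{k+1}-\tau_k$ are independent copies of a positive integer variable $\xi$. All reports arrive in the slots $\tau_k$, which we call clear slots, and none arrive in the other slots.

## V. Tolerating Long Outages

### A. A motivating example

Fix a real $\kappa>1$ and an integer $m>\kappa$. The network $\mathcal I(\kappa,m)$ has two neighboring links, with
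$$n_0=1,\quad g_{11}=1,\quad g_{22}=1/m,\quad g_{12}=g_{21}=m,\quad w_1=1,\quad w_2=\kappa.$$
Both links use the rate table $c(s)=\min\{\lfloor s\rfloor,2m\}$ and the SINR bounds of Section IV-A with $c^{\max}=2m$. Then
$$f(v,0)=v\quad(0\le v\le m),\qquad f(0,m)=\kappa,\qquad f=0\ \text{ elsewhere}.$$
The optimum is $(m,0)$, and $z=(0,m)$ is a trap. We have $\delta=1$ and $d^*=\kappa$, so the notation agrees with Section III.

The intuition is as follows. In a blackout, link 1 can lower its power but can hardly raise it. A blackout of length about $1/\epsilon$ can therefore take it from $m$ to $0$ in unit steps, after which link 2 can enter $z$. Such blackouts occur at rate about $\epsilon^\alpha$, while escapes from $z$ occur at rate about $\epsilon^\kappa$. This suggests a transition at $\alpha=\kappa$.

### B. Optimality

Our main result shows that no network is more fragile than this example suggests. Throughout, the initial configuration is arbitrary.

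**Theorem 1.** *Suppose that the channel has tail index $\alpha>\max\{1,d^*/\delta\}$. For RSA with any cooling schedule, the following are equivalent:*

1. *Hajek's condition (1) holds.*
2. *$\mathbb P\{X(t)\in\mathcal X^*\}\to1$.*
3. *The time-average limit (2) holds.*

*In particular, RSA is annealing optimal, and $\beta(t)=\log(t)/d$ with $d>0$ succeeds exactly when $d\ge d^*$.*

The proof groups rounds into blocks. A transition that needs a total climb $V$ has probability $O(\epsilon^{V}+\epsilon^{a})$ per block, for some $a>d^*$. The second term is the effect of long outages. A cut inequality shows that it is too small to compete with the rate of recovery from traps. The same estimates give a convergence rate.

**Theorem 2.** *Under the hypothesis of Theorem 1, let $\beta(t)=\log(t)/d$ with $d>d^*$. Then*
$$\mathbb P\{X(t)\notin\mathcal X^*\}\le t^{-\lambda+o(1)},\qquad\lambda=\min\Big\{\frac{u^*}{d},\ \frac{(\alpha-\kappa)\delta}{d},\ \alpha-1\Big\},$$
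*and $\frac1T\sum_{t\le T}\mathbf 1\{X(t)\in\mathcal X^*\}\to1$ almost surely.*

For large $\alpha$ the exponent is $u^*/d$, which is that of the Gibbs distribution at inverse temperature $\beta(t)$.

### C. Sharpness of the threshold

**Theorem 3.** *Consider $\mathcal I(\kappa,m)$ and the blackout channel with $\mathbb P\{\xi\ge\ell\}=\varphi\ell^{-\alpha}$ for integers $\ell\ge2$, where $0<\varphi\le1$ and $1<\alpha\le\kappa$.*

(a) *For every cooling schedule, RSA satisfies $\liminf_t\mathbb P\{X(t)=z\}>0$. Hence (2) fails.*

(b) *If $\alpha<\kappa$ and $\beta(t)=\log(t)/d$ with $d\ge\kappa$, then RSA satisfies $\mathbb P\{X(t)=z\}\to1$.*

(c) *LSA converges in probability to the optimum whenever (1) holds.*

The fraction of slots with drops tends to zero with $\varphi$, and $f(z)/\max f=\kappa/m$ can be made arbitrarily small. Part (c) shows that the failure comes from the moves made on incomplete information.

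**Corollary 1.**

(a) *Let $\kappa_0>1$. RSA is annealing optimal for all networks with $d^*/\delta\le\kappa_0$ and all channels with tail index $\alpha$ if and only if $\alpha>\kappa_0$.*

(b) *Fix a blackout channel whose gap is aperiodic and has finite mean. RSA is annealing optimal for every network if and only if all moments of the gap are finite.*

## VI. Discussion

The average drop rate does not decide whether RSA is optimal. Independent drops are asymptotically harmless at any rate below one, whereas rare heavy-tailed outages can be fatal. By Corollary 1, lognormal and Weibull blackouts are safe for every network, while each Pareto law with finite mean is unsafe for some network. The ratio $d^*/\delta$ also points to a cost of fine rate tables, since small steps let a link drift far during one outage.

The threshold is sharp as a function of $d^*/\delta$, but an individual network may tolerate heavier tails. Our constants depend on the network and can be very large, so the results give no efficient algorithm for the underlying NP-hard problem. We do not address the conjecture on asymptotic variances in [1].

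## VII. Conclusion

We have extended the optimality theorem for RSA from independent drops to bursty and partly adversarial ones. When the tail index exceeds $\max\{1,d^*/\delta\}$, drops do not change the set of successful cooling schedules. At that threshold, the set can already be empty.

## Appendix

We first prove five lemmas under the hypothesis $\alpha>\kappa$ and deduce Theorems 1 and 2. We then turn to the two-link network.

### A. Notation

Fix $p\in(\kappa,\alpha)$ and set
$$a=p\delta,\qquad\rho=\min\{u^*,(p-\kappa)\delta\}>0.$$
Then $p>1$, $a\ge d^*+\rho$ and $(p-1)\delta\ge\rho$. In the five lemmas, $C$ denotes a constant that may change from line to line. It depends on the network, $A_0$, $\alpha$ and $p$, but not on the schedule.

The lemmas use only that $\beta$ is nonnegative and nondecreasing. We may therefore *freeze* the schedule at $t$, replacing $\beta(v)$ by $\beta(\min\{v,t\})$. This does not alter the process up to slot $t$.

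**Blocks.** Let $r=|\mathcal X|$ and put
$$T_k=\tau_{kr},\qquad L_k=T_{k+1}-T_k,\qquad Y_k=X(T_k),\qquad\epsilon_k=\epsilon(T_k+1).$$
*Block $k$* is the interval $(T_k,T_{k+1}]$. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on the history of the channel and the algorithm up to $T_k$. Statements for a fixed $k$ extend to stopping times by splitting according to their value.

The channel is independent of the algorithm's draws, so Definition 2 and Minkowski's inequality give
$$\mathbb E_kL_k^p\le C.\tag{3}$$
Fix an integer $\ell_0$ such that $\mathbb P_k\{L_k\le\ell_0\}\ge1/2$ for all $k$.

**Stages.** *Stage $j$* consists of the slots with $j\le\beta(t)<j+1$. To account for abrupt cooling, define
$$\zeta(t)=\epsilon(t)^\delta\,\mathbf 1\{\beta(t+\ell_0)>\beta(t)+1\},\qquad\eta_k=\sum_{t>T_k}\zeta(t).$$
Only the last $\ell_0$ slots of a stage can have $\zeta(t)>0$. Hence $\sum_t\zeta(t)\le\ell_0\sum_{j\ge0}e^{-j\delta}\le C$.

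**Costs.** Let $V(x,y)$ be the least total of the uphill increments along a path from $x$ to $y$. It satisfies the triangle inequality, and its nonzero values are at least $\delta$. Reversing paths shows that
$$W(x,y):=U(x)+V(x,y)=W(y,x).$$

Call $y$ *holdable* if it has a neighbor with larger $U$, and let
$$D(y)=\{y'\text{ holdable}:V(y,y')=0\}.$$
This set is nonempty. Indeed, some edge leaves the connected component of $\{U=U(y)\}$ containing $y$, and its lower endpoint belongs to $D(y)$. If $y$ is holdable, then $y\in D(y)$.

### B. Estimates for blocks

**Lemma 1.** *On $\{Y_k=x\}$, the following hold.*

(a) *For every $y$, $\ \mathbb P_k\{X\text{ visits }y\text{ in block }k\}\le C\epsilon_k^{\min\{V(x,y),a\}}$.*

(b) *If $y$ is holdable and $\epsilon_k^\delta\le1/2$, then $\mathbb P_k\{Y_{k+1}=y\}$ is positive and at least $C^{-1}\big(\epsilon_k^{V(x,y)}-\zeta(T_k+1)\big)$.*

*Proof.* Write $V=V(x,y)$. Condition also on the entire channel, so that $L=L_k$ is fixed.

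(a) If $y$ is visited, erasing loops gives a simple path from $x$ to $y$ whose steps are made at increasing times in the block. Consider one such path, with uphill increments $v_1,\dots,v_q\ge\delta$. By (P) and a union bound over the times of these steps, its probability is at most
$$\prod_{i}L\epsilon_k^{v_i}\le(L\epsilon_k^\delta)^{\sum_iv_i/\delta}.$$
There are finitely many simple paths, and each has $\sum_iv_i\ge V$. The probability of a visit is therefore at most
$$C\min\{1,L\epsilon_k^\delta\}^{V/\delta}\le C(L\epsilon_k^\delta)^{\min\{V/\delta,p\}}.$$
Averaging over the channel and using (3) proves (a).

(b) Suppose $L\le\ell_0$. Take a simple path $x=x^0,\dots,x^q=y$ of cost $V$, so that $q<r$. Prescribe the proposal $x^{i+1}$ at $x^i$ for $i<q$, and a fixed uphill proposal at $y$. Whatever the values $R(t)$, all proposals in the block follow this rule with probability $\theta^L$. Condition on this event, which leaves the $R(t)$ independent and uniform.

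For $1\le i\le q$, choose a slot $t_i$ in the $i$th round of the block at which the link making step $i$ is clear. Suppose that
$$R(t_i)\le\epsilon(t_i)^{[U(x^i)-U(x^{i-1})]^+}\quad\text{for all }i.$$
By (P) and induction, step $i$ is then completed no later than $t_i$. So $y$ is reached with probability at least $\epsilon(T_k+\ell_0)^V$. After the arrival time, each proposal is rejected with conditional probability at least $1/2$. Thus
$$\mathbb P_k\{Y_{k+1}=y\}\ge\tfrac12(\theta/2)^{\ell_0}\,\epsilon(T_k+\ell_0)^V>0.$$

This gives the claimed bound if $V=0$. It also does so if $\zeta(T_k+1)=0$, since then $\epsilon(T_k+\ell_0)\ge\epsilon_k/e$. In the remaining case $V\ge\delta$ and $\zeta(T_k+1)=\epsilon_k^\delta$, so the claimed bound is nonpositive. ∎

The next lemma is the cut inequality used for both directions of Theorem 1.

**Lemma 2.** *Let $B\subseteq\mathcal X$ satisfy $D(y)\cap B\ne\emptyset$ for all $y\in B$. Let $x$ be joined to $B$ by a path in $\{U\le h\}$. For a bounded stopping time $\sigma>k$ of the block filtration, put*
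$$G(y)=\mathbb E_k\sum_{k\le i<\sigma}\epsilon_i^{[h-U(y)]^+}\mathbf 1\{Y_i=y\},\qquad \mathcal E=\mathbf 1\{Y_k\notin B\}+\eta_k+\mathbb E_k\sum_{k\le i<\sigma}\epsilon_i^a .$$
*On $\{\epsilon_k^\delta\le1/2\}$, we have $G(x)\le C\big(\max_{y\in B}G(y)+\mathcal E\big)$.*

*Proof.* It suffices to show that every set $A\ni x$ disjoint from $B$ satisfies
$$\min_{A}G\le C\Big(\max_{\mathcal X\setminus A}G+\mathcal E\Big).\tag{4}$$
To see this, list the states in decreasing order of $G$. If an element of $B$ appears no later than $x$, there is nothing to prove. Otherwise, apply (4) successively to the initial segments that contain $x$ and avoid $B$. There are fewer than $r$ of them.

To prove (4), enlarge $A$ to $\bar A=A\cup\{y:D(y)\subseteq A\}$. This set is still disjoint from $B$, and all its holdable elements lie in $A$. Let
$$h'=\min\{W(x',y'):x'\in\bar A,\ y'\notin\bar A\}.$$
The path from $x$ to $B$ leaves $\bar A$, and $W(x',y')=\max\{U(x'),U(y')\}$ for adjacent states. Hence $h'\le h$.

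By symmetry and the triangle inequality, replacing either argument $y$ of $W$ by an element of $D(y)$ does not increase $W$. Take a minimizing pair $(x',y')$. If $x'\notin A$, replace it by an element of $D(x')\subseteq A$. Replace $y'$ by an element of $D(y')\setminus A$. We obtain a minimizing pair with $x'\in A$ and with $y'\notin\bar A$ holdable.

Let $I_i=\mathbf 1\{Y_i\in\bar A\}$. The weights $\epsilon_i^{h-h'}$ are nonincreasing and at most one, so summation by parts gives
$$\sum_{k\le i<\sigma}\epsilon_i^{h-h'}(I_i-I_{i+1})\le I_k\le\mathbf 1\{Y_k\notin B\}.\tag{5}$$
The left side is the weighted number of exits from $\bar A$ minus the weighted number of entrances.

For exits, count only transitions from $x'$ to $y'$. We have $h-h'+V(x',y')=h-U(x')\ge0$. By Lemma 1(b), the expected weighted number of exits is at least $C^{-1}(G(x')-\eta_k)$.

For entrances, let $y\notin\bar A$ and $x''\in\bar A$. Symmetry of $W$ gives $V(y,x'')\ge h'-U(y)$, and hence
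$$h-h'+V(y,x'')\ge[h-U(y)]^+.$$
By Lemma 1(a), the expected weighted number of entrances is at most
$$C\max_{\mathcal X\setminus A}G+C\,\mathbb E_k\sum_{k\le i<\sigma}\epsilon_i^a.$$
Taking expectations in (5) now gives (4). ∎

Call a time $T_k$ an *anchor* if $Y_k\in\mathcal X^*$, and let $\sigma_k=\inf\{i>k:Y_i\in\mathcal X^*\}$.

**Lemma 3.** *There is an integer $j_0\ge1$, independent of the schedule, such that on $\{\epsilon_k\le e^{-j_0}\}$,*
$$\mathbb E_k\sum_{k\le i<\sigma_k}\epsilon_i^{d^*}\mathbf 1\{Y_i\notin\mathcal X^*\}\le C\big(\mathbf 1\{Y_k\notin\mathcal X^*\}+\epsilon_k^{d^*+\rho}+\eta_k\big).$$

*Proof.* For $M>k$, let $F_M$ be the left side with $\sigma_k$ replaced by $\sigma=\min\{\sigma_k,M\}$. For each $x\notin\mathcal X^*$, apply Lemma 2 with $B=\mathcal X^*$ and $h=U(x)+d^*$. This is allowed because $D(y)\subseteq\mathcal X^*$ for $y\in\mathcal X^*$.

Among $k\le i<\sigma$, only $i=k$ can have $Y_i\in\mathcal X^*$. Therefore
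$$\max_BG\le\epsilon_k^{d^*+u^*},\qquad\mathbb E_k\sum_{k\le i<\sigma}\epsilon_i^a\le\epsilon_k^a+\epsilon_k^{a-d^*}F_M.$$
Summing over $x$ gives
$$F_M\le C\big(\mathbf 1\{Y_k\notin\mathcal X^*\}+\epsilon_k^{d^*+\rho}+\eta_k\big)+C\epsilon_k^{a-d^*}F_M.$$
Since $a>d^*$, we can choose $j_0$ so that $\epsilon_k^\delta\le1/2$ and the last coefficient is at most $1/2$. Absorb that term and let $M\to\infty$. ∎

### C. Estimates at a fixed time

**Lemma 4.** *Let $0<\nu<1$, $s<t$ and $\Lambda=t-s$. If $\beta(s+1)\ge j_0$ and $e^{\beta(t)d^*}\le\Lambda^{1-\nu}$, then*
$$\mathbb P\{\text{no anchor in }[s,t]\}\le C_\nu\Lambda^{1-p}.$$

*Proof.* We may assume that $\Lambda$ is large and that the schedule is frozen at $t$. Let $k$ be the first index with $T_k\ge s$, and put $M=\lceil\Lambda^{1-\nu/2}\rceil$. The interval contains an anchor unless one of the following three events occurs.

*The event $T_k>s+\Lambda/2$.* Sum over the possible starting times $v<s$ of the preceding block. By (3), the probability is at most
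$$C\sum_{v<s}(s+\Lambda/2-v)^{-p}\le C\Lambda^{1-p}.$$

*The event $\sigma_k>k+M$.* Lemma 3 gives $\mathbb E_i(\sigma_i-i)\le C\Lambda^{1-\nu}$ for all $i\ge k$. By Markov's inequality, each successive group of $\lceil2C\Lambda^{1-\nu}\rceil$ blocks produces an anchor with conditional probability at least $1/2$. The probability of this event is thus at most $C_\nu\Lambda^{-p}$.

*The event $T_{k+M}-T_k>\Lambda/2$.* Put $N=2p/\nu$ and $\Lambda'=\Lambda/(2N)$, so that $\Lambda'>M$. By (3), some one of these $M$ blocks is longer than $\Lambda'$ with probability at most $C_\nu\Lambda^{1-p}$. For $\tilde L_i=\min\{L_i,\Lambda'\}$, convexity gives
$$(\Lambda'/M)^{\tilde L_i/\Lambda'}\le1+L_i/M.$$
By successive conditioning, the product of the left sides over $k\le i<k+M$ has expectation at most $(1+C/M)^M\le e^C$. Hence
$$\mathbb P\Big\{\sum_{k\le i<k+M}\tilde L_i>\Lambda/2\Big\}\le e^C(M/\Lambda')^N\le C_\nu\Lambda^{-p}.$$
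Adding these bounds proves the lemma. ∎

**Lemma 5.** *If $s_0<t$ and $J=\lfloor\beta(s_0+1)\rfloor\ge j_0$, then*
$$\mathbb P\{X(t)\notin\mathcal X^*\}\le\mathbb P\{\text{no anchor in }[s_0,t]\}+C\sum_{j\ge J}je^{-j\rho}.$$

*Proof.* For $s_0\le s<t$, let $E_s$ be the event that $s$ is the last anchor up to $t$ and $X(t)\notin\mathcal X^*$. We must bound the probability of the union of these events. Let $j$ be the stage of slot $s+1$, and let $t_j$ be the last slot of that stage not exceeding $t$. We claim that
$$\mathbb P(E_s)\le\frac{Ce^{-j\rho}}{t_j-s}.\tag{6}$$

Work on $\{T_k=s,\ Y_k\in\mathcal X^*\}$. Let $I$ indicate that $X$ leaves $\mathcal X^*$ during block $k$, and put
$$Z=L_kI+\sum_{k<i<\sigma_k}L_i\mathbf 1\{T_i<t_j\}.$$
On $E_s$, either $t$ lies in block $k$ or $Y_{k+1}\notin\mathcal X^*$, so $I=1$. Also, no anchor lies in $(s,t_j]$. Hence $Z\ge t_j-s$ on $E_s$.

A step out of $\mathcal X^*$ raises $U$ by at least $v=\max\{\delta,u^*\}$. Given the channel, the probability of $I=1$ is therefore at most
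$$\min\{1,L_k\epsilon_k^v\}\le(L_k\epsilon_k^v)^{\min\{1,p-1\}}.$$
Since $v\min\{1,p-1\}\ge\rho$, (3) yields $\mathbb E_k[L_kI]\le Ce^{-j\rho}$.

By (3), the second term of $Z$ has expectation at most $C\,\mathbb E_k\#\{i:k<i<\sigma_k,\ T_i<t_j\}$. This count is unchanged if we freeze the schedule at $t_j$. After freezing, $\eta_k=0$ and $e^{-j-1}<\epsilon_i\le e^{-j}$ for all $i\ge k$. Lemma 3 then bounds the expected count by $Ce^{-j\rho}$. Markov's inequality, summed over the disjoint events $\{T_k=s\}$, proves (6).

Now fix $j\ge J$ and put $\Lambda_j=\lceil e^{\omega j}\rceil$, where $\omega=\max\{4d^*,\rho/(p-1)\}$. Consider the values of $s$ for which $s+1$ is in stage $j$. By (6), those with $t_j-s\le\Lambda_j$ contribute at most
$$Ce^{-j\rho}(1+\log\Lambda_j)\le Cje^{-j\rho}.$$
If there are other values, then $[t_j-\Lambda_j,t_j]$ lies in stage $j$, and each corresponding $E_s$ implies that this interval has no anchor. Since $e^{(j+1)d^*}\le\Lambda_j^{1/2}$, Lemma 4 bounds their union by $C\Lambda_j^{1-p}\le Ce^{-j\rho}$. Summing over $j$ finishes the proof. ∎

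### D. Proofs of the optimality results

**Proof of Theorem 1.**

*1 implies 2.* For all large $k$, Lemma 3 and (3) give, with $T_\infty=\infty$,
$$\mathbb E\sum_{T_k<t\le T_{\sigma_k}}\epsilon(t)^{d^*}\le\mathbb E\sum_{k\le i<\sigma_k}L_i\epsilon_i^{d^*}\le C.$$
Under (1), this forces $\sigma_k<\infty$ almost surely. So there are infinitely many anchors almost surely. In Lemma 5, let $t\to\infty$ and then $s_0\to\infty$.

*2 implies 3.* This is immediate.

*3 implies 1.* Suppose the series in (1) converges, so that $d^*>0$. Choose $x^0$ with $H(x^0)-U(x^0)=d^*$. Put $h=H(x^0)$, and let $Q$ be the connected component of $\{U<h\}$ containing $x^0$. Then $Q\cap\mathcal X^*=\emptyset$, and every $x\in Q$ has $H(x)=h$. Consequently,
$$0<h-U(x)\le d^*<a\qquad(x\in Q).\tag{7}$$
Every element of $D(x^0)$ lies in $Q$ and, by (7), has the same value of $U$ as $x^0$. We may therefore assume that $x^0$ is holdable. By Lemma 1(b), $\mathbb P\{Y_k=x^0\}>0$ for all large $k$.

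On $\{Y_k=x^0\}$, let $\sigma$ be the first $i>k$ such that $X$ has left $Q$ during $(T_k,T_i]$. Define $G$ as in Lemma 2 with the stopping time $\min\{\sigma,M\}$. Leaving $Q$ requires a visit to $\{U\ge h\}$, which costs at least $h-U(x)$ from $x\in Q$. Lemma 1(a) and (7), followed by Lemma 2 with $B=\{x^0\}$, give
$$\mathbb P_k\{\sigma\le M\}\le C\sum_{x\in Q}G(x)\le C\sum_{t>k}\big(\epsilon(t)^{d^*}+\zeta(t)\big).$$
For large $k$, the right side is at most $1/2$, uniformly in $M$. With positive probability the process thus stays in $Q$ from some time on, and (2) fails. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $s_0=\lfloor t/2\rfloor$. Since $e^{\beta(t)d^*}=t^{d^*/d}$, Lemma 4 applies for large $t$ with $\nu=(1-d^*/d)/2$. We obtain
$$\mathbb P\{X(t)\notin\mathcal X^*\}=O\big(t^{1-p}+t^{-\rho/d}\log t\big).$$
Letting $p\uparrow\alpha$ gives the exponent $\lambda$.

The expected fraction of nonoptimal slots in $[1,2^k]$ is therefore summable in $k$. So this fraction tends to zero almost surely. For $2^{k-1}<T\le2^k$, the fraction in $[1,T]$ is at most twice as large. ∎

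### E. Proofs of the sharpness results

Consider RSA on $\mathcal I(\kappa,m)$ over a blackout channel with aperiodic gap $\xi$ of mean $\mu<\infty$. The renewal theorem states that $\mathbb P\{u\text{ is clear}\}\to1/\mu$ as $u\to\infty$.

For $s<t$, let $\sigma$ now denote the first time at or after $s$ at which $X=z$. Every neighbor of $z$ has $f=0$, so (P) gives
$$\mathbb P\{X(t)=z\}\ge\mathbb P\{\sigma\le t\}\Big(1-\sum_{s<v\le t}\epsilon(v)^\kappa\Big).\tag{8}$$

**Lemma 6.** *There are $c_0>0$ and $\ell_1$, depending only on $\kappa$ and $m$, with the following property. Let $\mathcal U\subseteq[s,t]$ be a deterministic set of slots. Suppose each $u\in\mathcal U$ is assigned an integer $\ell_u\ge\ell_1$ such that $u+2\ell_u\le t$ and*
$$1/3\le\ell_u\epsilon(v)\le3\qquad(u<v\le u+2\ell_u).$$
*Then, with $q_u=\mathbb P\{\ell_u\le\xi\le2\ell_u\}$,*
$$\mathbb P\{\sigma\le t\}\ge c_0\sum_{u\in\mathcal U}q_u\,\mathbb P\{u\text{ is clear},\ \sigma>t\}.\tag{9}$$

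*Proof.* Condition on the history up to a clear slot $u\in\mathcal U$, and on a next gap in $[\ell,2\ell]$, where $\ell=\ell_u$.

In a blackout slot, the estimate $\Delta_{[\emptyset]}$ for a power increase is at most $m-2m\kappa$ for link 1 and at most $\kappa-2m$ for link 2. Both are at most $-\kappa$. The probability of any accepted increase during the blackout is thus at most $2\ell(3/\ell)^\kappa$. This tends to zero as $\ell\to\infty$.

From a state other than $z$ and $(0,0)$, some power decrease is accepted with probability at least $\epsilon(v)$ in blackout slot $v$. If $x_2>0$, link 2 can decrease with estimate $0$. Otherwise, link 1 can decrease by one with estimate $-1$.

Call a blackout slot *successful* if it starts in $\{z,(0,0)\}$ or lowers a power. The number of successful slots stochastically dominates a binomial variable with parameters $\ell-1$ and $\theta/(3\ell)$. By the Poisson limit, it is at least $2m$ with probability bounded away from zero.

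If there are $2m$ successful slots and no accepted increase, the process either visits $z$ or ends the blackout at $(0,0)$. In the latter case it moves to $z$ in the next clear slot with probability $\theta$. For large $\ell$, it therefore visits $z$ by the next clear slot with conditional probability at least some $c_0>0$.

It follows that, with probability at least $c_0q_u\mathbb P\{u\text{ is clear},\ \sigma>u\}$, we have $\sigma\le t$ and $u$ is the last clear slot strictly before $\sigma$. These events are disjoint for different $u$, and (9) follows. ∎

Put $\Sigma=\sum_{u\in\mathcal U}q_u$. For large $s$, (9) and the renewal theorem give
$$\mathbb P\{\sigma\le t\}\ge c_0\Sigma\Big(\frac1{2\mu}-\mathbb P\{\sigma\le t\}\Big).$$
Together with (8), this shows that for large $s$,
$$\sum_{s<v\le t}\epsilon(v)^\kappa\le\frac12\quad\Longrightarrow\quad\mathbb P\{X(t)=z\}\ge\frac{c_0\Sigma}{4\mu(1+c_0\Sigma)}.\tag{10}$$

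**Proof of Theorem 3.** The gap has finite mean, and it is aperiodic because $\mathbb P\{\xi=1\}>0$. For $\ell\ge2$, we have $\mathbb P\{\ell\le\xi\le2\ell\}\ge\varphi\ell^{-\alpha}/2$.

(a) First suppose $\sum_v\epsilon(v)^\kappa<\infty$. Fix $s$ such that the sum over $v>s$ is at most $1/2$. With positive probability, slots $s+1$ and $s+2$ are both clear. Two clear slots suffice to reach $z$ from any state with positive probability. Hence $\mathbb P\{\sigma\le s+2\}>0$, and (8) proves the claim.

Now suppose the series diverges. For large $t$, let $s$ be the largest integer with $\sum_{s<v\le t}\epsilon(v)^\kappa\ge1/4$. Then $s\to\infty$ as $t\to\infty$, and this sum is eventually at most $1/2$. Put $\ell_u=\lceil1/\epsilon(u)\rceil$. Let $\mathcal U$ consist of those $u\in(s,t]$ for which $u+2\ell_u$ is at most $t$ and lies in the same stage as $u$. For large $t$, the hypotheses of Lemma 6 hold.

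Only $O(e^j)$ slots of $(s,t]$ in stage $j$ are excluded from $\mathcal U$. They contribute $O(e^{-j(\kappa-1)})$ to $\sum\epsilon(u)^\kappa$. Since $\kappa>1$ and $s\to\infty$, the total excluded contribution tends to zero. Thus $\sum_{u\in\mathcal U}\epsilon(u)^\kappa\ge1/8$ eventually.

As $\alpha\le\kappa$ and $\ell_u\le2/\epsilon(u)$, we have $q_u\ge\varphi2^{-\kappa-1}\epsilon(u)^\kappa$. So $\Sigma$ is bounded away from zero, and (10) proves the claim.

(b) Choose $\nu\in(\alpha/d,\kappa/d)$, so that $1/d<\nu<1$. Put
$$s=t-2\lceil t^\nu\rceil,\qquad\mathcal U=[s,s+\lceil t^\nu\rceil),\qquad\ell_u=\lceil t^{1/d}\rceil.$$
Lemma 6 applies for large $t$. If $N$ is the number of clear slots in $\mathcal U$, then (9) gives
$$\mathbb E\big[N\mathbf 1\{\sigma>t\}\big]=O(t^{\alpha/d})=o(t^\nu).$$
The waiting time from $s$ to the next clear slot is tight, because $\mu<\infty$. By the law of large numbers, $N/t^\nu\to1/\mu$ in probability. Therefore $\mathbb P\{\sigma>t\}\to0$. The sum in (8) is $O(t^{\nu-\kappa/d})=o(1)$, which proves (b).

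(c) Given the channel, LSA observed at the clear slots is SA with perfect information and schedule $k\mapsto\beta(\tau_k)$. Almost surely $\tau_k\le\lceil2\mu\rceil k$ for all large $k$. By monotonicity, this schedule satisfies (1) whenever $\beta$ does. Hajek's theorem and bounded convergence complete the proof. ∎

**Proof of Corollary 1.**

(a) Sufficiency follows from Theorem 1. For necessity, apply Theorem 3(a) to $\mathcal I(\kappa_0,m)$ with gap exponent $\kappa_0$. That channel has tail index $\alpha$ for every $\alpha\le\kappa_0$.

(b) If all moments are finite, the channel has every tail index and Theorem 1 applies.

Otherwise, choose $q>1$ with $\mathbb E\xi^q=\infty$, and consider $\mathcal I(\kappa,m)$ with $\kappa=q+1$. There are infinitely many $\ell$ with $\mathbb P\{\ell\le\xi\le2\ell\}\ge\ell^{-\kappa}$, since otherwise a sum over dyadic intervals would give $\mathbb E\xi^q<\infty$.

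Fix any $d>\kappa$ and let $\beta(t)=\log(t)/d$. For a large such $\ell$ and any $t\in[\ell^d,2\ell^d]$, take
$$s=t-\lfloor(\ell/3)^\kappa/2\rfloor,\qquad\mathcal U=[s,t-2\ell],\qquad\ell_u=\ell.$$
Then $s\ge t/2$, so $1/2\le\ell\epsilon(v)\le2$ on $[s,t]$. The hypotheses of Lemma 6 and of (10) hold, and $\Sigma\ge|\mathcal U|\ell^{-\kappa}$ is bounded away from zero. Hence $\mathbb P\{X(t)=z\}$ is bounded away from zero uniformly on these intervals, and (2) fails along $T=\lfloor2\ell^d\rfloor$. ∎
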